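# Theoretical Limits of Mask Optimization in Snapshot Compressive Imaging Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The masks of snapshot compressive imaging (SCI) systems are often optimized for the scenes to be imaged. Existing theory gives error bounds for particular random masks, but does not compare them with the best mask. We make this comparison for arbitrary stationary scenes, in terms of mutual information per pixel. Every mask can be replaced by a gray-level mask drawn independently at each pixel, at a loss of at most $\log\log\mathrm{SNR}+O(1)$ nats. This bound is sharp, including its leading constant. It reduces mask design to a concave problem, and it has a counterpart for compression-based recovery. For binary masks, independence can instead cost a fixed fraction of the information. We then study masks that are shifts of one initial mask. The assertion that optimizing the initial mask gains only $o(\log\mathrm{SNR})$, for every number of frames, is equivalent to the discretized Kakeya conjecture in all dimensions. Unconditionally, the assertion holds for two frames, and for any number of frames the gain is asymptotically at most a factor $1.68$.

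## I. Introduction

A snapshot compressive imaging (SCI) system records $B$ frames of a video or hyperspectral cube in one exposure. Each frame is multiplied by a mask, and the sensor measures the sum [4]. Some systems can program every mask freely. Others produce all $B$ masks by shifting a single one [5].

Learned masks outperform random masks in simulations [6], although the reported gains in hardware are small [4]. Zhao and Jalali [1] asked whether masks can be optimized theoretically, how dependence between their entries affects performance, and whether the initial mask of a shifting system can be optimized. They proved recovery bounds for Bernoulli and Markov masks. Such bounds do not say how well the best mask performs. This leaves two questions.

**Question 1.** For a given scene distribution, how much better is the best mask than one drawn independently at each pixel?

**Question 2.** When the masks are shifts of one initial mask, how much better is the best initial mask than a random one?

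We study both questions without any Gaussian, sparsity or mixing assumption. Let $L$ be the logarithm of the signal-to-noise ratio, so that a pixel carries at most about $L$ nats. The contributions are as follows.

1. For freely programmable masks, the largest possible gain from dependence between pixels is $(1+o(1))\log L$ nats per pixel. The upper bound is explicit and yields a concave design criterion.
2. If some mask identifies a translation-invariant codebook, then compression-based recovery with independent pixels has small error once the noise is reduced by a factor of order $L$.
3. For binary masks, independence between pixels can lose a sixth of the information, and no reduction of the noise compensates for this.
4. For shifted masks, the gain is $o(L)$ for all $B$ if and only if the discretized Kakeya conjecture holds in all dimensions. We also give an unconditional bound.

### A. Related work

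Compression-based SCI recovery was analyzed for Gaussian masks in [3] and for binary masks in [1], [2]. In [2], a comparison of upper bounds favors independent masks over Markov masks. Theorem 3 below shows that the actual information can be ordered the other way.

Mutual information is an established design criterion in imaging [7], [9]. Designed and random apertures are compared in [7], [8] for circulant systems with Gaussian scenes. For arbitrary scenes, submodularity [10] shows that independent sampling keeps a fraction $1-1/e$ of the optimum, which leaves a gap of order $L$. For Gaussian scenes, mask design is a determinant maximization problem, where rounding by random mixtures was recently used in [11].

Our proofs use several known ideas. Lemma 1 rests on the Markov–Krein identity for Dirichlet means [12]. Lemma 3 combines a Hellinger bound of the kind used in [13] with a Shtarkov integral [14]. Its kernel is analogous to those of projection theory [15]. The digit construction in Theorem 3 adapts the planar Besicovitch sets of Sawyer and Keich [16], [17]. Entropy forms of the arithmetic Kakeya problem appear in [20].

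### B. Notations

Logarithms are natural, $|\cdot|$ is the Euclidean norm on $\mathbb R^B$, and $C$ denotes absolute constants. $X'$ is an independent copy of $X$, and $\mathrm E'$ averages over $X'$ only. For a random vector $W$, $\bar{\mathrm H}(W)=\mathrm H(\lfloor W\rfloor)$ is the entropy of its coordinatewise integer part. We write $\kappa(t)=(1+t^2)^{-1/2}$.

### C. Outline

Sections II and III describe the model and compression-based recovery. Section IV states the results, Section V proves them, and Section VI concludes. The Appendix collects the cited theorems and three entropy estimates.

## II. Problem statement

The pixels form the torus $G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, with $n=n_1n_2$. A *scene* is a random array $X=(X_j)_{j\in G}$ with $X_j\in\mathbb R^B$ and $\|X\|_\infty\le\rho/2$. It is *stationary* if its law is invariant under translations of $G$.

A *mask* is an array $D=(d_j)_{j\in G}$, where the *pattern* $d_j\in[0,1]^B$ lists the transmittances at pixel $j$. The measurement is
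$$
Y=\mathbf HX+\sigma Z,\qquad (\mathbf HX)_j=\langle d_j,X_j\rangle ,
$$
where $Z$ is standard Gaussian and independent of $X$. Define
$$
I_\sigma(D)=\frac1n I(X;Y),\qquad L_\sigma=\log\Big(1+\frac{B\rho}{\sigma}\Big).
$$
For a law $\mu$ on $[0,1]^B$, let $I_\sigma(\mu)$ be the mean of $I_\sigma(D)$ when the patterns are i.i.d. with law $\mu$. Let $\mu_D$ be the empirical law of the patterns of $D$.

## III. Compression-based SCI recovery

A compression code of distortion $\delta$ provides a finite codebook $\mathcal C\subset[-\rho/2,\rho/2]^{nB}$ such that every signal $x$ of interest has a codeword $c$ with $\|x-c\|_2^2\le\delta$. Compressible signal pursuit (CSP), the decoder studied in [1]–[3], returns
$$
\hat x\in\arg\min_{c'\in\mathcal C}\|y-\mathbf Hc'\|_2^2 .
$$
We say that $D$ *identifies* $\mathcal C$ at noise level $\sigma$ if some decoder recovers each $c\in\mathcal C$ from $\mathbf Hc+\sigma Z$ with probability at least $1/2$.

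## IV. Characterization of the gain from optimized masks

### A. Masks with i.i.d. patterns

Given a law $\mu$ on patterns, draw $d^{(1)},d^{(2)},\dots$ from $\mu$ and $\beta_1,\beta_2,\dots$ uniformly from $[0,1]$, all independently. Let $\mu^\sharp$ be the law of the random convex combination
$$
\sum_{k\ge1}\Big(\beta_k\prod_{l<k}(1-\beta_l)\Big)d^{(k)} .
$$
This is the Dirichlet mean of $\mu$. It has the same average transmittance as $\mu$, and it respects every closed convex constraint on the patterns.

**Theorem 1.** *For every stationary scene, every mask $D$ and all $\sigma,\tau>0$,*
$$
I_\tau(\mu_D^\sharp)\ \ge\ I_\sigma(D)-\log\Big(1+2.3\,\frac\tau\sigma\,L_\tau\Big).
$$

At equal noise levels the loss is at most $\log(1+2.3L_\sigma)$. At high signal-to-noise ratio, it becomes as small as desired when $\sigma/\tau$ is a large multiple of $L_\sigma$. The bound is independent of $n$, and $B$ enters only through $L_\tau$.

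The optimized mask need not be known. For $u\in(\mathbb R^B)^G$ and $s>0$, put
$$
k_{\mu,s}(u)=\exp\sum_{j}\int\log\kappa\big(\langle d,u_j\rangle/s\big)\,\mathrm d\mu(d),
\qquad
\Phi_s(\mu)=-\frac1n\mathrm E\log\mathrm E'k_{\mu,s}(X-X').
$$

**Corollary 1.** *The functional $\Phi=\Phi_{\sqrt8\sigma}$ is concave, and $I_\sigma(\mu^\sharp)\ge\Phi(\mu)$. For a stationary scene and a closed convex set $\mathcal P\subset[0,1]^B$ of admissible patterns,*
$$
0\ \le\ \sup_{D\in\mathcal P^G}I_\sigma(D)-\sup_{\mu\text{ on }\mathcal P}\Phi(\mu)\ \le\ \log(1+2.3L_\sigma).
$$

One can also give up dependence between frames, together with all knowledge of the scene.

**Corollary 2.** *Let $\mu_0$ be uniform on $[0,1]^B$. For every scene, stationary or not, every $D$ and all $\sigma,\tau>0$,*
$$
I_\tau(\mu_0)\ \ge\ I_\sigma(D)-\log\Big(1+8\sqrt B\,\frac\tau\sigma\,L_\tau\Big).
$$

The factor $\sqrt B$ is needed. Take $X_j=\xi_jv$, with $\xi_j$ i.i.d. uniform on $[-\rho/2,\rho/2]$ and $v$ a balanced sign vector. The best pattern has $\langle d,v\rangle=B/2$, while i.i.d. entries in $[0,1]$ give $\mathrm E\langle d,v\rangle^2\le B/4$.

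The next result transfers recovery from an optimized mask to a random one. It has no separate condition on the rate of the code.

**Theorem 2.** *Suppose $D$ identifies a translation-invariant codebook $\mathcal C$ at noise level $\sigma$. Let $\mu$ be the law of $td+(1-t)d'$, where $d\sim\mu_D$, $d'\sim\mu_0$ and $t\sim\mathrm{Unif}[0,1]$ are independent. Fix $x$ and $c\in\mathcal C$ with $\|x-c\|_2^2\le\delta$. Measure $x$ with i.i.d. patterns from $\mu^\sharp$ at noise level $\tau$. Then for any $s\ge6\tau$ and $\zeta>0$, with probability at least $1-2e^{-\zeta}$, CSP satisfies*
$$
\frac1n\sum_j\min\Big\{1,\frac{|\hat x_j-c_j|^2}{(32s)^2}\Big\}\ \le\ 35\,\frac s\sigma L_s+\frac{40B\delta}{ns^2}+\frac{5\zeta}n .
$$

When $32s\le\sqrt B\rho$, the left side is at least the normalized squared error $\|\hat x-c\|_2^2/(nB\rho^2)$.

### B. Gray and binary masks: in-frame dependence

Let $D_{\rm alt}$ be the binary mask whose patterns alternate between $(1,0,1,\dots)$ and $(0,1,0,\dots)$ along the first axis.

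**Theorem 3.** *Let $B\ge2$, let $n_1$ be even, and let $L=\log(\rho/\sigma)$ be sufficiently large.*

*(a) There is a stationary scene such that, for every law $\mu$ on $[0,1]^B$ and every $\tau\le\sigma$,*
$$
I_\tau(\mu)\ \le\ I_\sigma(D_{\rm alt})-\log\Big(1+\frac\tau\sigma L\Big)+C\log\log L .
$$

*(b) There is a stationary scene such that $I_\sigma(D_{\rm alt})\ge L-C$, while $I_\tau(\mu)\le\frac56L+C$ for every law $\mu$ on $\{0,1\}^B$ and every $\tau>0$.*

Theorems 1 and 3(a) answer Question 1. For each fixed $B\ge2$, with $n_1$ even,
$$
\sup_{X\text{ stationary}}\Big[\sup_DI_\sigma(D)-\sup_\mu I_\sigma(\mu)\Big]=(1+o(1))\log\log\frac\rho\sigma
\qquad(\rho/\sigma\to\infty).
$$
Part (b) shows that the gray levels in Theorem 1 are essential.

### C. Shifted masks: out-of-frame dependence

Fix distinct shifts $h_1,\dots,h_B\in\mathbb Z^2$, with $B\ge2$. An initial mask $m\in[0,1]^G$ gives the patterns $d_j=(m_{j+h_1},\dots,m_{j+h_B})$. Write $I_\sigma(m)$ for its information, and $I_\sigma(\nu)$ for the mean information when the $m_i$ are i.i.d. with law $\nu$. For $T=\rho/\sigma$, define
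$$
\Gamma(T)=\sup\big[I_\sigma(m)-I_\sigma(\mathrm{Unif}[0,1])\big],\qquad
\Gamma^*(T)=\sup\big[I_\sigma(m)-\sup_\nu I_\sigma(\nu)\big].
$$
The outer suprema run over tori, stationary scenes and initial masks. Clearly $0\le\Gamma^*\le\Gamma$.

We use the following discretized form of the Kakeya conjecture in $\mathbb R^{N+1}$.

**Statement $\mathrm{Kak}(N+1)$.** For all $\epsilon,\lambda>0$, the following holds for all large integers $T$. Let $\mathcal L$ be a set of lines $\ell(t)=u+tv$, with $u,v\in\mathbb Z^N\cap[-T,T]^N$ and distinct slopes $v$. Let each $E_\ell\subset[0,1]$ have measure at least $\lambda$. Then
$$
\int_0^1\#\{\lfloor\ell(t)\rfloor:\ \ell\in\mathcal L,\ t\in E_\ell\}\,\mathrm dt\ \ge\ T^{-\epsilon}|\mathcal L| .
$$

After rescaling, this is the usual volume bound for direction-separated tubes with shadings of fixed density. It follows from the Kakeya maximal conjecture, and it implies that Kakeya sets in $\mathbb R^{N+1}$ have full Minkowski dimension.

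**Theorem 4.** *For every choice of shifts,*
$$
\mathrm{Kak}(B+1)\ \Rightarrow\ \Gamma(T)=o(\log T)\ \Rightarrow\ \Gamma^*(T)=o(\log T)\ \Rightarrow\ \mathrm{Kak}(\lceil B/2\rceil+1).
$$
*For the linear shifts $h_b=(b,0)$, the last conclusion improves to $\mathrm{Kak}(B)$.*

Thus random initial masks are optimal to first order for every $B$ exactly when the conjecture holds in every dimension. No choice of shifts avoids this.

Wang and Zahl [18] proved $\mathrm{Kak}(3)$, so $\Gamma=o(\log T)$ for $B=2$. A proof of local smoothing in all dimensions has recently been announced, as reported in [22]. It would imply all the statements $\mathrm{Kak}$, and hence $\Gamma=o(\log T)$ for every $B$. We have not verified that announcement and do not use it. The following bound is unconditional.

**Theorem 5.** *For every scene, all shifts and every initial mask $m$,*
$$
I_\sigma(m)\ \le\ 1.68\,I_\sigma(\mathrm{Unif}[0,1])+\log\big(B(1+L_\sigma)\big)+C .
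$$

## V. Proofs

The labels (E1)–(E3) refer to the entropy estimates in the Appendix.

### A. Proof of Theorem 1 and Corollary 1

**Lemma 1.** *If the patterns are i.i.d. with law $\mu^\sharp$, then $\mathrm E\exp(-\|\mathbf Hu\|_2^2/s^2)\le k_{\mu,s}(u)$.*

*Proof.* By independence it suffices to treat one pixel. Let $W$ and $W^\sharp$ be $\langle d,u_j\rangle/s$ under $\mu$ and $\mu^\sharp$, with moments $a_k$ and $b_k$. By construction, $W^\sharp$ has the law of $\beta W+(1-\beta)W^\sharp$, with $\beta$ uniform and the three variables independent. Since $\binom kl\mathrm E[\beta^l(1-\beta)^{k-l}]=1/(k+1)$, we get $kb_k=\sum_{l=1}^ka_lb_{k-l}$.

For small $z$, this recursion says that $\sum_kb_kz^k=\exp\sum_{l\ge1}a_lz^l/l$, that is,
$$
\mathrm E\frac1{1-zW^\sharp}=\exp\big(-\mathrm E\log(1-zW)\big).
$$
Both sides are analytic in a strip around the imaginary axis, so the identity holds at $z=-i$. Hence
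$$
\mathrm Ee^{-(W^\sharp)^2}\le\mathrm E\frac1{1+(W^\sharp)^2}=\mathrm{Re}\,\mathrm E\frac1{1+iW^\sharp}\le\exp\mathrm E\log\kappa(W).\qquad\blacksquare
$$

For a fixed mask, let $k_{D,s}(u)=\prod_j\kappa(\langle d_j,u_j\rangle/s)$, and let $p(y|x)$ be the density of the measurement at noise level $\sigma$. Put
$$
\gamma(s)=1+\sqrt{2/\pi}\,\frac s\sigma\operatorname{arsinh}\frac{B\rho}s .
$$

**Lemma 2.** *If $\|x'\|_\infty\le\rho/2$, then*
$$
\int\sup_{\|x\|_\infty\le\rho/2}k_{D,s}(x-x')\,p(y|x)\,\mathrm dy\le\gamma(s)^n .
$$

*Proof.* Let the numbers $\langle d_j,x_j-x'_j\rangle$ range independently over $[-B\rho,B\rho]$. The integral is then at most the $n$th power of $\int\sup_tf(t)\varphi(y-t)\,\mathrm dy$, where $f(t)=\kappa(t/s)\mathbf 1\{|t|\le B\rho\}$ and $\varphi$ is the $N(0,\sigma^2)$ density.

For an interval $J$,
$$
\int\sup_{t\in J}\varphi(y-t)\,\mathrm dy=1+\frac{|J|}{\sigma\sqrt{2\pi}} .
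$$
Write $f=\int_0^1\mathbf 1\{f>v\}\,\mathrm dv$ and apply this to the intervals $\{f>v\}$. The resulting bound is $1+(\sigma\sqrt{2\pi})^{-1}\int f=\gamma(s)$. ∎

**Lemma 3.** *For every scene and mask,*
$$
I_\sigma(D)\le-\frac1n\mathrm E\log\mathrm E'k_{D,s}(X-X')+\log\gamma(s),\tag{1}
$$
$$
I_\tau(D)\ge-\frac1n\mathrm E\log\mathrm E'\exp\Big(-\frac{\|\mathbf H(X-X')\|_2^2}{8\tau^2}\Big).\tag{2}
$$

*Proof.* Let $g(x)=\mathrm E'k_{D,s}(x-X')$ and $q(y)=\sup_xg(x)p(y|x)$, with $\|x\|_\infty\le\rho/2$. Lemma 2 gives $\int q\le\gamma(s)^n$. Using $q/\int q$ as a reference output density,
$$
I(X;Y)\le\mathrm E\log\frac{p(Y|X)}{q(Y)}+\log\int q\le-\mathrm E\log g(X)+n\log\gamma(s).
$$

For (2), take $p$ at noise level $\tau$. Compare the posterior with the law proportional to $p(y|x)^{1/2}$ times the prior. Nonnegativity of relative entropy gives
$$
I(X;Y)\ge-\mathrm E\log\mathrm E'\sqrt{p(Y|X')/p(Y|X)} .
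$$
Now move the average over $Y$ given $X$ inside the logarithm by Jensen's inequality, and evaluate the Gaussian integral. ∎

Average (2) over the patterns. Jensen's inequality and Lemma 1 give
$$
I_\tau(\mu^\sharp)\ge\Phi_{\sqrt8\tau}(\mu).\tag{3}
$$

Let $D^g=(d_{j+g})_j$ be the translates of $D$. As $g$ varies, each pixel meets each pattern of $D$ once. Therefore
$$
k_{\mu_D,s}=\prod_{g\in G}k_{D^g,s}^{1/n}.\tag{4}
$$
By Hölder's inequality, $\mathrm E'k_{\mu_D,s}\le\prod_g(\mathrm E'k_{D^g,s})^{1/n}$. Stationarity gives $I_\sigma(D^g)=I_\sigma(D)$. Averaging (1) over the translates now yields
$$
I_\sigma(D)\le\Phi_s(\mu_D)+\log\gamma(s).\tag{5}
$$

Since $\operatorname{arsinh}x\le\log(1+2x)$ and $4/\sqrt\pi<2.3$, we have $\gamma(\sqrt8\tau)\le1+2.3(\tau/\sigma)L_\tau$. So (3) and (5) prove Theorem 1.

They also prove the inequalities in Corollary 1, because $\mu^\sharp$ is supported on $\mathcal P$ whenever $\mu$ is. Finally, $\log k_{\mu,s}$ is linear in $\mu$, so $\Phi_s$ is concave by Hölder's inequality. ∎

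### B. Proof of Corollary 2

For $d\sim\mu_0$ and $v\neq0$, Theorem 6 shows that $W=\langle d,v\rangle/(\sqrt8\tau)$ has density at most $1/(2a)$, where $a=|v|/(8\tau)$. Hence
$$
\mathrm Ee^{-W^2}\le\frac1a\int_0^ae^{-t^2}\mathrm dt\le\frac1a\int_0^a\big(1+\tfrac23t^2\big)^{-3/2}\mathrm dt=\kappa\Big(\frac{|v|}{\sqrt{96}\,\tau}\Big).
$$
Every pattern of $D$ satisfies $|\langle d_j,v\rangle|\le\sqrt B|v|$. So under uniform patterns,
$$
\mathrm E\exp\big(-\|\mathbf Hu\|_2^2/(8\tau^2)\big)\le k_{D,s}(u),\qquad s=\sqrt{96B}\,\tau .
$$
Combine this with (2), Jensen's inequality and (1), and note that $\sqrt{192/\pi}<8$. ∎

### C. Proof of Theorem 2

*Pairwise error.* Fix $c'\in\mathcal C$. Put $u=c-c'$, $e=x-c$ and $w=\mathbf He+\tau Z$. CSP can return $c'$ only if $\|w+\mathbf Hu\|_2\le\|w\|_2$. Apply the Chernoff bound with $\lambda=4/s^2\le1/(8\tau^2)$. Given $\mathbf H$, the probability is at most
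$$
\exp\big(-\lambda(1-2\lambda\tau^2)\|\mathbf Hu\|_2^2-2\lambda\langle\mathbf He,\mathbf Hu\rangle\big)\le\exp\Big(\frac{8B\delta-\|\mathbf Hu\|_2^2}{s^2}\Big).
$$
Here we used $2|\langle\mathbf He,\mathbf Hu\rangle|\le\frac12\|\mathbf Hu\|_2^2+2B\delta$. By Lemma 1,
$$
\mathrm P(\hat x=c')\le e^{8B\delta/s^2}k_{\mu,s}(u).\tag{6}
$$

*Comparison of kernels.* For $0\le b\le1$,
$$
\int_0^1\log|t-(1-t)b|\,\mathrm dt=-1+\frac{b\log b}{1+b}>-\log4 .
$$
By scaling and the triangle inequality, $\int_0^1\log|ta+(1-t)b|\,\mathrm dt\ge\log(\max\{|a|,|b|\}/4)$ for all real $a,b$. The density bound of Theorem 6 also gives $\mathrm E\log|\langle d',v\rangle|\ge\log(|v|/8)$.

Fix $d$ and $v$, and let $W=\langle td+(1-t)d',v\rangle/s$. The last two estimates give
$$
\mathrm E\log|W|\ge\log r,\qquad r=\max\Big\{\frac{|\langle d,v\rangle|}{4s},\frac{|v|}{32s}\Big\}.
$$
The function $x\mapsto\log\kappa(e^x)$ is concave and decreasing, so $\mathrm E\log\kappa(W)\le\log\kappa(r)$.

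The function $\log(\kappa(r/2)/\kappa(r))$ is increasing and concave in $r^2$, vanishes at $r=0$, and exceeds $1/5$ at $r=1$. It is therefore at least $\frac15\min\{1,r^2\}$. Writing $\Delta(u)=\sum_j\min\{1,|u_j|^2/(32s)^2\}$, we obtain
$$
k_{\mu,s}(u)\le k_{\mu_D,8s}(u)\,e^{-\Delta(u)/5}.\tag{7}
$$

*Sum over codewords.* The decoding regions for $D$ are disjoint, and each has probability at least $1/2$ under its own codeword. Lemma 2 therefore gives
$$
\sum_{c'\in\mathcal C}k_{D,8s}(c-c')\le2\gamma(8s)^n\le2e^{7n(s/\sigma)L_s}.
$$
Every translate of $D$ also identifies $\mathcal C$. By (4) and Hölder's inequality, the same bound holds for $k_{\mu_D,8s}$. With (6) and (7), this gives
$$
\mathrm P\big(\Delta(\hat x-c)>\Delta_0\big)\le2\exp\Big(\frac{8B\delta}{s^2}+7n\frac s\sigma L_s-\frac{\Delta_0}5\Big).
$$
Choose $\Delta_0$ so that the exponent is $-\zeta$. ∎

### D. Proof of Theorem 3

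Set $\sigma=1$ and $\tau=1/K$. We may take $B=2$, by setting all further frames to zero.

For part (a), put
$$
k=\lfloor L/2\rfloor,\quad Q=\lceil e^{\log^5k}\rceil,\quad q=\log Q,\quad r=\lceil\log_2k\rceil,\quad\eta=\frac{2(r+2)q}k .
$$
Call a pattern *mixed* if both entries are positive and their ratio lies in $[1/Q,Q]$. The scene has two components. Mixed patterns lose information on the first, and independent unmixed patterns lose information on the second.

*A digit construction.* For $a\in\{0,1\}^k$, let
$$
A(a)=\sum_{l=0}^{k-1}a_l2^l,\qquad\tilde A(a)=\sum_{l=0}^{k-1}a_l2^le^{ql/k}.
$$
In both sums, each weight exceeds the sum of its predecessors by at least one. So the values of each map are $1$-separated.

For every $\epsilon\in[1/Q,1]$ there is an integer $b\in[r,k]$ with
$$
\sum_{l<b}2^l\,|1-\epsilon e^{ql/k}|\le\eta2^b.\tag{8}
$$
Indeed, let $l_0=(k/q)\log(1/\epsilon)$ and $b=\max\{\lceil l_0\rceil,r\}$, so that $b-r\le l_0\le b$. For $l<b$, the number $x=q(l-l_0)/k$ is at most $1$. Hence $|1-e^x|\le2|x|\le2q(b-l+r)/k$, and summing gives (8). Note also that $\eta2^b\ge1$.

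*First component.* Let $M=Q2^k$. Draw $a,a'\in\{0,1\}^k$ and $i\in\{0,\dots,Q-1\}$ uniformly and independently. Their total entropy is $H_0=\log(2^kM)$. The pixel value is $(U,-V)$, where
$$
U=A(a)+2^ki+2M\tilde A(a'),\qquad V=\tilde A(a)+t_i+2MA(a'),
$$
and the constants $t_i\in[0,M]$ are chosen as follows.

Two samples of $V$ can be less than $1$ apart only if they share $a'$. If they also share $i$, they must share $a$. For independent uniform $t_i$, the probability that $\lfloor V\rfloor$ takes the same value in two samples therefore has mean at most $2^{-k}(1/M+2/M)=3e^{-H_0}$. Fix $t_i$ achieving this bound. Then $\bar{\mathrm H}(V)\ge H_0-\log3$. The values of $U$ are $1$-separated, so $\bar{\mathrm H}(U)=H_0$. By (E1), each of the patterns $(1,0)$ and $(0,1)$ collects at least $H_0-C$ at noise level $1$.

Now consider a mixed pattern at noise level $1/K\le1$. Up to a factor of modulus at most $1$, it reads $U-\epsilon V$ or $V-\epsilon U$, for some $\epsilon\in[1/Q,1]$.

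In the first case, reveal everything except $a_0,\dots,a_{b-1}$. By (8), the reading then lies in an interval of length $\eta2^b$. By (E3), the information is at most
$$
H_0-b\log2+\log(1+K\eta2^b).
$$
In the second case, reveal only $a'_b,\dots,a'_{k-1}$. The reading then lies in an interval of length $3M+2M\eta2^b$, so the information is at most
$$
(k-b)\log2+\log(1+5KM\eta2^b).
$$
Both bounds are at most $H_0+\log(6K\eta)$. No pattern collects more than $H_0$. A mixed pattern thus collects at most $H_0-F$, where
$$
F=\max\Big\{0,\log\frac1{6K\eta}\Big\}\le\log k .
$$

*Second component.* Two adjacent pixels share one value $(U,V)$, uniform on $\{0,\dots,Q-1\}^2$. Its entropy is $2q$, and $D_{\rm alt}$ collects at least $2q-C$.

The unmixed patterns split into two classes, according to which entry is at most $1/Q$ times the other. Suppose both pixels use the same class. After one of $U,V$ is revealed, each reading lies in an interval of length $1$. The pair then collects at most $q+2\log(1+K)$.

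*The scene.* Pair adjacent pixels along the first axis, with a uniformly random global parity. Independently, each pair is a copy of the second component with probability $\theta=1/\log k$. Otherwise it holds two independent copies of the first. The scene is stationary, and its entries have modulus at most $4Q^24^k\le\rho/2$.

Let $S$ record the parity and the types of the pairs. Then
$$
I(X;Y|S)\le I(X;Y)\le I(X;Y|S)+n\log2,
$$
and given $S$, information adds over the components. With $H_*=(1-\theta)H_0+\theta q$, we get $I_1(D_{\rm alt})\ge H_*-C$.

Let $\alpha$ be the $\mu$-probability of an unmixed pattern. The two patterns of a pair fall in the same unmixed class with probability at least $\alpha^2/2$. So for $K\le k$,
$$
I_{1/K}(\mu)\le H_*+\log2-(1-\theta)(1-\alpha)F-\tfrac14\theta\alpha^2\big(q-2\log(1+K)\big).
$$
If $\alpha\ge\theta$, the last subtracted term is at least $\frac15\log^2k\ge F$. If $\alpha<\theta$, the preceding one is at least $F-2$. In both cases $I_{1/K}(\mu)\le H_*-F+C$. This also holds for $K>k$, where $F=0$.

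Finally, $1/(6\eta)\ge L/\log^7L$ for large $L$. Hence $F\ge\log(1+L/K)-C\log\log L$, which proves (a).

*Part (b).* Use only the second component, now with $Q=\lfloor\rho/2\rfloor$. Then $I_1(D_{\rm alt})\ge L-C$. Split the binary patterns into the classes $\{00,11\}$, $\{10\}$ and $\{01\}$. Two independent patterns share a class with probability at least $1/3$. In that case both noiseless readings are functions of just one of $U+V$, $U$ and $V$. The mean information of a pair is therefore at most $\frac53L+C$, at any noise level. ∎

On this last scene, with $B=2$, a pair of binary patterns collects $L$ times its rank, up to $O(1)$. For i.i.d. $\mathrm{Bern}(p)$ entries, the mean rank is $1-(1-p)^4+2p^2(1-p^2)<3/2$. For the in-frame Markov masks of [1] with both transition probabilities equal to $1$, it is $3/2$. So these Markov masks beat every Bernoulli mask when $L$ is large.

### E. Proof of Theorem 4

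Set $\sigma=1$. The middle implication is immediate.

**Lemma 4.** *Assume $\mathrm{Kak}(N+1)$. Uniformly over random vectors $W,V\in[-T,T]^N$ and $t_0\in[0,1]$,*
$$
\int_0^1\bar{\mathrm H}(W+tV)\,\mathrm dt\ge\bar{\mathrm H}(W+t_0V)-o(\log T).
$$

*Proof.* We first show that, uniformly over random $U,V\in[-T,T]^N$,
$$
\int_0^1\big(\bar{\mathrm H}(V)-\bar{\mathrm H}(U+tV)\big)_+\mathrm dt=o(\log T).\tag{9}
$$
By (E2), we may take $T$, $U$ and $V$ integer-valued. Let $p$ and $p_t$ be the mass functions of $V$ and $\lfloor U+tV\rfloor$. Fix $\epsilon>0$ and put
$$
E_{u,v}=\{t\in[0,1]:\ p_t(\lfloor u+tv\rfloor)>T^{2\epsilon}p(v)\}.
$$
Call $v$ *heavy* if $|E_{u,v}|\ge\epsilon^2$ for some integer $u\in[-T,T]^N$.

For $a>0$, let $\mathcal V_a$ be the set of heavy slopes with $a<p(v)\le2a$, and choose one witnessing line for each. At each time $t$, the chosen lines with $t\in E_{u,v}$ lie in cells of mass at least $T^{2\epsilon}a$. There are at most $T^{-2\epsilon}/a$ such cells. So $\mathrm{Kak}(N+1)$ gives $|\mathcal V_a|\le T^{-\epsilon}/a$, and $\mathrm P(V\in\mathcal V_a)\le2T^{-\epsilon}$.

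Slopes with $p(v)\le(2T+1)^{-N-1}$ have total mass at most $1/T$. The others fall into $O(\log T)$ dyadic classes. Hence $V$ is heavy with probability $o(1)$. For an independent uniform $t$, it follows that $\mathrm P(t\in E_{U,V})\le\epsilon^2+o(1)$.

For each $t$,
$$
\bar{\mathrm H}(V)-\bar{\mathrm H}(U+tV)=\mathrm E\log\frac{p_t(\lfloor U+tV\rfloor)}{p(V)}\le2\epsilon\log T+\mathrm E\Big[\mathbf 1\{t\in E_{U,V}\}\log\frac1{p(V)}\Big].
$$
Since $V$ takes at most $(2T+1)^N$ values, $\mathrm E\log^2p(V)=O(\log^2T)$. By Cauchy–Schwarz, the integral in (9) is $O(\epsilon\log T)$ for large $T$. This proves (9).

Now let $R=W+t_0V$ and fix an integer $J$. For $s\in[1/J,1]$, write $1/s=l+t$ with $l\in\{1,\dots,J\}$ and $t\in[0,1)$. By (E2),
$$
\bar{\mathrm H}(R+sV)\ge\bar{\mathrm H}\big((V+lR)+tR\big)-N\log(J+2).
$$
Since $|\mathrm ds|\le|\mathrm dt|$, applying (9) to the $J$ pairs $(V+lR,R)$ gives
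$$
\int_{1/J}^1\big(\bar{\mathrm H}(R)-\bar{\mathrm H}(R+sV)\big)_+\mathrm ds=o(\log T).
$$
Replacing $V$ by $-V$ treats $s\in[-1,-1/J]$. The range $|s|<1/J$ contributes $O(J^{-1}\log T)$. As $J$ is arbitrary, the lemma follows. ∎

*First implication.* Fix $m$ and one entry $m_i$. At most $B$ pixels see this entry. Let $Y_{\rm in}$ be their measurements and $Y_{\rm out}$ the others. Then
$$
I(X;Y)=I(X;Y_{\rm out})+I(X;Y_{\rm in}\,|\,Y_{\rm out}),
$$
and the joint law of $(X,Y_{\rm out})$ does not depend on $m_i$.

The noiseless part of $Y_{\rm in}$ is $W+m_iV$, where $W$ and $V$ do not depend on $m_i$ and have entries of size $O(T)$. Apply Lemma 4 with $N=B$, together with (E1), under the conditional law given $Y_{\rm out}$. Replacing $m_i$ by a uniform variable then lowers the mean of $I(X;Y)$ by at most $o(\log T)$, uniformly in the scene and the other entries. Replace the $n$ entries one at a time and divide by $n$.

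*Last implication.* Let $N=\lceil B/2\rceil$, and suppose $\mathrm{Kak}(N+1)$ fails for some $\epsilon,\lambda$ and arbitrarily large $T$. We construct a scene on which optimization gains a multiple of $\log T$. Implied constants below do not depend on $T$, $n$ or $\nu$.

*Step 1: slices of small entropy.* Let $(U,V)$ be uniform on the offending family $\mathcal L$, and put $H_0=\log|\mathcal L|$. Let $a(t)$ be the fraction of lines with $t\in E_\ell$, and let $M(t)$ be the number of cells those lines occupy. Then
$$
\bar{\mathrm H}(U+tV)\le\log2+a(t)\log M(t)+(1-a(t))H_0 .
$$
We have $a\ge\lambda/2$ on a set of measure at least $\lambda/2$. By Markov's inequality, $M\le T^{-\epsilon/2}|\mathcal L|$ outside a set of measure $T^{-\epsilon/2}$. So for large $T$ there is $E\subset[0,1]$ with $|E|\ge\lambda/4$ and
$$
\bar{\mathrm H}(U+tV)\le H_0-c_0\log T+\log2\quad(t\in E),\qquad c_0=\lambda\epsilon/4.\tag{10}
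$$

*Step 2: the scene.* Let $g=h_2-h_1$. After exchanging or reflecting the axes, we may assume that its first coordinate $g_1$ is positive. The shifts split into maximal progressions with difference $g$. Taking alternate terms, we find shifts $h_{b_1},\dots,h_{b_N}$, no two of which differ by $g$.

Draw one global $t_0$ uniformly from $T^{-1}\mathbb Z\cap[-1,1)$, and put
$$
A=2(U+t_0V)+V,\qquad\tilde A=-(U+t_0V).
$$
Let $\xi$ be independent and uniform on $\{1,\dots,T\}^N$. A *block* anchored at $i$ occupies $2N$ distinct pixels. For $l=1,\dots,N$:

- pixel $i-h_{b_l}$ holds $A_l$ in frame $b_l$ and $\xi_l$ in frame $2$;
- pixel $i-h_{b_l}+g$ holds $\tilde A_l$ in frame $b_l$ and $-\xi_l$ in frame $1$.

Values assigned to the same frame are added, and all other values are zero. Both copies of $\xi_l$ meet the mask entry at $i-h_{b_l}+h_2$. Hence the noiseless readings $R,\tilde R\in\mathbb R^N$ of the two groups of pixels satisfy
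$$
R+\tilde R=(2m_i-m_{i+g})(U+t_0V)+m_iV.\tag{11}
$$
Given $t_0$, a block is a function of $(V,\xi)$, which has entropy $H_1=H_0+N\log T\le2N\log(2T+1)$.

Fix an integer $\Lambda$ so large that blocks anchored on $(\Lambda\mathbb Z)^2$ are disjoint, and an integer $P>64N/(\lambda c_0)$. Take $n_1=n_2\ge T$ divisible by $\Lambda Pg_1$. Place blocks on a uniformly random coset of $(\Lambda\mathbb Z)^2$, with independent copies of $(U,V,\xi)$. This scene is stationary, with $\rho=12T$. Conditioning on the coset and on $t_0$ changes the information per pixel by $O(1)$ and makes it additive over blocks.

*Step 3: an optimized mask.* Let
$$
m_i=2^{(\lfloor i_1/g_1\rfloor\bmod P)-P}.
$$
For a fraction $1-1/P$ of the positions, $m_{i+g}=2m_i$, and (11) equals $m_iV$. All mask entries are at least $2^{-P}$. So at these positions, $(\lfloor R\rfloor,\lfloor\tilde R\rfloor)$ determines $V$, then $U$, and then $\xi$, up to $O(1)$ possibilities. By (E1),
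$$
I_1(m)\ge\Lambda^{-2}(1-1/P)H_1-O(1).
$$

*Step 4: an i.i.d. mask.* For any $\nu$, the event $m_{i+g}\le m_i$ has probability at least $1/2$. On this event, if $m_i>0$, then
$$
R+\tilde R=c\,\big(U+(t_0+t)V\big),\qquad c=2m_i-m_{i+g}\in(0,2],\qquad t=m_i/c\in[\tfrac12,1].
$$
With probability at least $|E|/2\ge\lambda/8$ over $t_0$, the number $t_0+t$ is within $1/T$ of $E$. Then (10) and (E2) give
$$
\bar{\mathrm H}(R+\tilde R)\le H_0-c_0\log T+O(1).
$$
The same bound holds if $m_i=0$, since then $R+\tilde R=0$. In either case the block collects at most
$$
\bar{\mathrm H}(R)+\bar{\mathrm H}(R+\tilde R)+O(1)\le H_1-c_0\log T+O(1).
$$
A block never collects more than $H_1$. Therefore, for every $\nu$,
$$
I_1(\nu)\le\Lambda^{-2}\Big(H_1-\frac{\lambda c_0}{16}\log T\Big)+O(1).
$$
Together with Step 3, this gives
$$
\Gamma^*(12T)\ge\frac{\lambda c_0}{32\Lambda^2}\log T-O(1)
$$
for arbitrarily large $T$. So $\Gamma^*$ is not $o(\log T)$.

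*Linear shifts.* Take $N=B-1$. For $b<B$, pixel $i-h_b$ sees $m_i$ in frame $b$ and $m_{i+g}$ in frame $b+1$. Put $A_b$ and $\tilde A_b$ in these frames and omit $\xi$. The block then reads the right side of (11) directly, and the argument applies with $H_1=H_0$. ∎

### F. Proof of Theorem 5

Set $\sigma=1$. Let $S(m)\in\mathbb R^n$ be the noiseless measurement, which is linear in $m$. Let $\omega$ be a uniform initial mask, and put
$$
\eta=\frac1{B(1+L_1)},\qquad U_\omega=\lfloor S(\omega)\rfloor,\qquad V=\lfloor\eta S(m)\rfloor .
$$
All entropies below are taken with $\omega$ fixed.

Apply Theorem 8 to the concatenation of independent copies of $(U_{\omega_1},V),\dots,(U_{\omega_M},V)$, where the $\omega$'s are i.i.d. Letting $M\to\infty$, the law of large numbers gives
$$
\mathrm H(V)\le1.68\max_l\mathrm E_\omega\mathrm H(U_\omega+k_lV).
$$

The mask $\omega'=\omega+k_l\eta m\bmod1$ is again uniform. At a pixel that sees no entry altered by the reduction modulo $1$, the vector $U_\omega+k_lV$ differs from $S(\omega')$ by at most $1+|k_l|$. The expected number of other pixels is at most $nB|k_l|\eta$, and each contributes entropy at most $C(1+L_1)$. By (E1) and (E2),
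$$
\mathrm E_\omega\mathrm H(U_\omega+k_lV)\le nI_1(\mathrm{Unif}[0,1])+Cn .
$$
The same estimates give $nI_1(m)\le\mathrm H(V)+n\log(1/\eta)+Cn$. Combining the three inequalities proves the theorem. ∎

## VI. Conclusion

For freely programmable gray masks and stationary scenes, dependence between pixels is worth $(1+o(1))\log\log\mathrm{SNR}$ nats per pixel in the worst case. For binary masks it can be worth a fixed fraction of the information. For shifted masks, the first-order optimality of random initial masks is equivalent to the discretized Kakeya conjecture.

These comparisons concern mutual information and are most informative at high signal-to-noise ratio. They do not compare mean squared errors for general scenes, since Theorem 2 requires an identifiable codebook. For a fixed $B$, the two Kakeya dimensions in Theorem 4 also differ, by one in the case of linear shifts.

## Appendix: Geometric and entropy inequalities

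**Theorem 6** (Ball [21]). *If $d$ is uniform on $[0,1]^B$ and $v\ne0$, then the density of $\langle d,v\rangle$ is at most $\sqrt2/|v|$.*

**Theorem 7** (Wang and Zahl [18, Theorem 1.2]). *For every $\epsilon>0$ there is $K$ such that the following holds for all small $\delta$. If $\delta$-tubes $T_i$ in the unit ball of $\mathbb R^3$ have $\delta$-separated directions, and measurable sets $Y_i\subset T_i$ satisfy $|Y_i|\ge\lambda|T_i|$, then $|\bigcup_iY_i|\ge\delta^\epsilon\lambda^K\sum_i|T_i|$.*

Dividing the two space coordinates by $T$ and taking $\delta$ of order $1/T$ gives $\mathrm{Kak}(3)$.

**Theorem 8** (Katz and Tao [19]; entropy form in [20]). *There are integers $k_1,\dots,k_J$ such that, for every $n$ and all finitely valued random vectors $U,V\in\mathbb Z^n$,*
$$
\mathrm H(V)\le1.68\max_l\mathrm H(U+k_lV).
$$

In [20] this is written as $\mathrm H(X-Y)\le\beta\max_l\mathrm H(X+r_lY)$, with rationals $r_l\ne-1$, for any $\beta>1.67513\ldots$ To obtain our form, take $X=U+aV$ and $Y=U$, where the integer $a\ge1$ makes every $a/(1+r_l)$ an integer. Then embed $\mathbb Q^n$ linearly in $\mathbb R$.

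Finally, let $W,W'$ be bounded random vectors in $\mathbb R^N$, and let $Z$ be an independent standard Gaussian vector.

- **(E1)** $|I(W;W+Z)-\bar{\mathrm H}(W)|\le CN$.
- **(E2)** If $\|W-aW'\|_\infty\le b$, then $\bar{\mathrm H}(W)\le\bar{\mathrm H}(W')+N\log(|a|+2b+2)$.
- **(E3)** If each coordinate of $W$ lies in an interval of length $R$, then $I(W;W+Z/K)\le N\log(1+KR)$.

Estimate (E3) follows from the Gaussian capacity formula. Estimate (E2) follows by counting the values of $\lfloor W\rfloor$ given $\lfloor W'\rfloor$. For the upper bound in (E1), condition on $\lfloor W\rfloor$ and use (E3). For the lower bound,
$$
\mathrm H(\lfloor W\rfloor\mid W+Z)\le\sum_i\mathrm H(\lfloor W_i\rfloor-\lfloor W_i+Z_i\rfloor)\le CN,
$$
because each of these integer variables has mean absolute value at most $2$.
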